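\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{\bf A Fredholm Alternative for Variational Inequalities\\
and Primal-Dual Stability in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear equation is solvable if its solutions obey an a priori estimate and
the adjoint equation has at most one solution. We prove the same for
variational inequalities $Ax+\partial g(x)\ni v$ in reflexive Banach spaces,
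with $A^*+\partial g$ in the role of the adjoint. Here $g$ is any closed proper
convex function and $A$ is any bounded operator; no coercivity, monotonicity or
compactness is assumed. It follows that invariance of domain, although false
for general mappings in infinite dimensions, holds for subgradient mappings of
continuously prox-regular functions on Hilbert spaces.

The criterion of Benko and Rockafellar for Lipschitzian behavior of primal-dual
pairs, which they derived from Brouwer's theorem, thereby extends to infinite
dimensions. At a local minimizer it characterizes primal-dual full stability.
Their question about how coderivatives and strict graphical derivatives are
related is answered for subgradient mappings by an inclusion.
\end{abstract}

\section{Introduction}

A stability theorem in optimization makes two assertions. One is an estimate:
solutions to nearby problems, as far as there are any, lie close together. The
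other is that nearby problems do have solutions. An estimate only requires
comparing two solutions already in hand. This paper is about when nothing more
is needed.

The question arises already for the equation $\nabla f(x)=v$ on a Hilbert
space, under the estimate
\begin{equation}\label{expand}
 \|x-x'\|\le\kappa\|\nabla f(x)-\nabla f(x')\|\quad\text{for all }x,x'.
\end{equation}
In finite dimensions, solvability follows from Brouwer's theorem on invariance
of domain. In infinite dimensions that theorem fails, as the shift on $\ell^2$
shows. If $f$ is $\mathcal C^2$ there is a second argument: the Hessian is
self-adjoint and bounded below, hence invertible. But neither argument applies
in infinite dimensions when $\nabla f$ is merely Lipschitz continuous, or when
it is replaced by a subgradient mapping in order to allow constraints.

Benko and Rockafellar \cite{BR} built their theory of primal-dual stability on
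the first argument. They noticed that the relevant graphs are manifolds, and
used Brouwer's theorem to remove the existence hypothesis from Kummer's inverse
function theorem \cite{Kummer}. They also asked, after their Theorem 2.7, how
strict graphical derivatives, which govern estimates, are related to
coderivatives, which govern existence. We treat both matters by finding a
nonlinear and nonsmooth form of the second argument.

Let $X$ be a real reflexive Banach space, $g$ a closed proper convex function
on $X$, and $A:X\to X^*$ a bounded linear operator. Define $A^*:X\to X^*$ by
$\ip{A^*x}{x'}=\ip{Ax'}{x}$. We compare the mappings
\[
 T=A+\partial g\qquad\text{and}\qquad T^\top=A^*+\partial g .
\]
When $g$ is the indicator of a convex set, $T(x)\ni v$ is the usual variational
inequality over that set. The graphs of both mappings are parameterized by the
closed set $\Lambda=\gph\partial g$, through
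\[
 V(q)=Ax+y,\qquad V^\top(q)=A^*x+y,\qquad q=(x,y)\in\Lambda .
\]
Fix $\bar q=(\bar x,\bar y)\in\Lambda$ and put $\bar v=V(\bar q)$.

\begin{definition}[injectivity and regularity]
The mapping $T$ is \emph{one-to-one} at $\bar q$ if $V$ is one-to-one near
$\bar q$. It is \emph{Lipschitz injective} at $\bar q$, with constant $\kappa$,
if
\begin{equation}\label{inj}
 \|x-x'\|\le\kappa\|V(q)-V(q')\|
\end{equation}
for all $q=(x,y)$ and $q'=(x',y')$ in $\Lambda$ near $\bar q$. It is
\emph{metrically regular} at $\bar q$, with constant $\lambda$, if
\[
 \dist(x_0,T^{-1}(v))\le\lambda\|v-v_0\|
\]
for all $(x_0,v_0)\in\gph T$ near $(\bar x,\bar v)$ and all $v$ near $\bar v$.
It is \emph{strongly regular} at $\bar q$ if $T^{-1}$ has a single-valued
Lipschitz continuous localization at $\bar v$ for $\bar x$. The same terms
apply to $T^\top$, with $V^\top$ in place of $V$.
\end{definition}

Strong regularity amounts to being metrically regular and one-to-one
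\cite{DR}. Lipschitz injectivity says nothing, on its face, about existence. In
finite dimensions it is the strict graphical derivative condition
\cite[(2.6)]{BR} on $T^{-1}$.

\begin{theorem}[Fredholm alternative]\label{fred}\mbox{}
\begin{itemize}
\item[\rm(a)] If $T^\top$ is Lipschitz injective at $\bar q$ with constant
$\kappa$, then $T$ is metrically regular at $\bar q$ with every constant
$\lambda>\kappa$. Moreover, there is a continuous mapping $s$ from a
neighborhood of $\bar v$ into $\Lambda$ with $s(\bar v)=\bar q$ and
$V(s(v))=v$.
\item[\rm(b)] $T$ and $T^\top$ are both strongly regular at $\bar q$ if and
only if one of them is Lipschitz injective there and the other is one-to-one.
\item[\rm(c)] If $A-A^*$ is compact, in particular if $A=A^*$, then $T$ is
strongly regular at $\bar q$ if and only if it is Lipschitz injective there.
\end{itemize}
\end{theorem}

There is also a purely topological version, with no rate of continuity.

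\begin{theorem}[invariance of domain]\label{domain}
Let $N$ be a closed neighborhood of $\bar q$ in $\Lambda$ that $V$ maps
homeomorphically onto a closed subset of $X^*$. Suppose $V^\top$ is one-to-one
on $N$, as is automatic when $A=A^*$. Then $V(N)$ is a neighborhood of $\bar v$.
\end{theorem}

\begin{corollary}[global solvability]\label{global}
The problem $Ax+\partial g(x)\ni v$ has a solution for every $v\in X^*$ in each
of the following cases:
\begin{itemize}
\item[\rm(a)] $V^\top$ satisfies \eqref{inj} on all of $\Lambda$;
\item[\rm(b)] $V$ satisfies \eqref{inj} on all of $\Lambda$, and $A-A^*$ is
compact;
\item[\rm(c)] $V$ is a homeomorphism of $\Lambda$ onto a closed set, and
$V^\top$ is one-to-one.
\end{itemize}
\end{corollary}

For coercive $A$, case (a) gives the existence theorem of Lions and Stampacchia
\cite{LS}. For $g=0$, case (c) is the Banach--Ne\v cas--Babu\v ska theorem
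\cite{Babuska}. Thus the step that leads from the Lax--Milgram lemma to the
inf-sup theory of linear equations can be taken for variational inequalities as
well. The infinite-dimensional forms of invariance of domain known to us rest
on compactness, on monotonicity, or on a Fredholm-type structure; see
\cite{Deimling}. None of these is present in Theorem \ref{domain}.

For the application to optimization, let $X$ and $U$ be Hilbert spaces and
$\phi$ a closed proper function on $X\times U$. Following \cite{BR}, consider
the problems
\[
 \mathcal P(v,u):\qquad\text{minimize }\ \phi(x,u)-\ip vx\ \text{ over }x
\]
and the primal-dual mapping
$\bar M(v,u)=\{(x,y)\mid (v,y)\in\partial\phi(x,u)\}$, where $\partial\phi$
denotes the limiting subdifferential. Fix $(\bar x,\bar y)\in\bar M(0,0)$. We
assume \emph{continuous prox-regularity}: there is $r>0$ such that
\begin{equation}\label{prox}
 \phi(x',u')\ge\phi(x,u)+\ip v{x'-x}+\ip y{u'-u}
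   -\tfrac r2\big(\|x'-x\|^2+\|u'-u\|^2\big)
\end{equation}
for all $(x',u')$ near $(\bar x,0)$ and all $(x,u,v,y)\in\gph\partial\phi$ near
$(\bar x,0,0,\bar y)$. Two estimates on pairs of such graph points will matter:
\begin{align}
 \|x-x'\|+\|y-y'\|&\le\kappa\big(\|v-v'\|+\|u-u'\|\big),\label{est}\\
 \|y-y'\|&\le\kappa\big(\|x-x'\|+\|v-v'\|+\|u-u'\|\big).\label{mult}
\end{align}

As in \cite[Corollary 1.6]{BR}, the pair $(\bar x,\bar y)$ is \emph{fully
stable} if $\bar M$ has a single-valued Lipschitz continuous localization
$(x(v,u),y(v,u))$ at $(0,0)$ for $(\bar x,\bar y)$, with $x(v,u)$ the unique
minimizer in $\mathcal P(v,u)$ over a fixed neighborhood of $\bar x$.
\emph{Strong variational sufficiency} means that, for some $\rho>0$, the
function $\phi(x,u)+\frac\rho2\|u\|^2$ majorizes near $(\bar x,0)$ a closed
strongly convex function that has the same subgradient graph near
$(\bar x,0,0,\bar y)$ and the same values at those graph points.

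\begin{theorem}[primal-dual stability in Hilbert spaces]\label{pd}
Under \eqref{prox}, $\bar M$ has a single-valued Lipschitz continuous
localization at $(0,0)$ for $(\bar x,\bar y)$ if and only if \eqref{est} holds
for some $\kappa$. Moreover, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $(\bar x,\bar y)$ is fully stable;
\item[\rm(b)] $\bar x$ is a local minimizer in $\mathcal P(0,0)$, and
\eqref{est} holds for some $\kappa$;
\item[\rm(c)] strong variational sufficiency holds, and \eqref{mult} holds for
some $\kappa$.
\end{itemize}
\end{theorem}

No constraint qualification is assumed. In finite dimensions, the first
assertion is \cite[Theorem 3.1]{BR}, and the passage from (c) to (a) is
\cite[Theorem 3.5]{BR}. The necessity of strong variational sufficiency was
proved there under a constraint qualification in \cite{BR2}, and related
equivalences for composite problems appear in \cite{GO}. Primal full stability
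in Hilbert spaces was characterized in \cite{MN} through positive-definiteness
of second-order subdifferentials. The main novelty here is that perturbed
primal-dual pairs exist in infinite dimensions on the strength of \eqref{est}
alone, even away from minimizers.

Our tool is a gap function of a familiar kind
\cite{Auchmuty,Fukushima,Ghoussoub}. Usually monotonicity or positivity is
invoked to show that its minimizers or stationary points are solutions. We use
instead that its subgradients are increments of $T^\top$. The closest precedent
we know is the duality between row and column sufficient matrices in linear
complementarity, due to Cottle, Pang and Venkateswaran \cite{CPV}.

Section 2 proves Theorems \ref{fred} and \ref{domain}. Section 3 turns to
prox-regular functions, proves Theorem \ref{pd}, and compares the two kinds of
derivatives. Section 4 expresses the criteria in the data of a composite
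problem.

\section{Existence from the transposed problem}

On $Z=X\times X^*$ we use the maximum norm unless stated otherwise. The gap
function is
\[
 \Gamma(x,\zeta)=g(x)+g^*(\zeta-Ax)-\ip{\zeta-Ax}{x}.
\]
It is lower semicontinuous and nonnegative, and it vanishes exactly on
$\gph T$. It is the sum of a closed proper convex function and the continuous
quadratic form $\beta(x,\zeta)=\ip{Ax-\zeta}x$. By $\partial\Gamma$ we mean the
subdifferential of the convex part plus $\nabla\beta$. If $k$ is convex and
continuous, any local minimizer $z$ of $\Gamma+k$ with $\Gamma(z)<\infty$
satisfies $0\in\partial\Gamma(z)+\partial k(z)$.

We use the following classical facts.
\begin{itemize}
\item Ekeland's principle \cite{Phelps}. If $h$ is lower semicontinuous and
bounded below on a complete metric space, $h(z_0)<\infty$ and $\eps>0$, there
is $z$ with $h(z)+\eps d(z,z_0)\le h(z_0)$ that minimizes $h+\eps d(\cdot,z)$.
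\item The Br\o ndsted--Rockafellar theorem \cite{Phelps}, in the form
\begin{equation}\label{brr}
 \dist\big((x,\zeta-Ax),\Lambda\big)^2\le\Gamma(x,\zeta).
\end{equation}
\item Troyanski's theorem \cite{DGZ}. A reflexive space has an equivalent norm
that is locally uniformly convex, meaning that
$2|a_k|^2+2|a|^2-|a_k+a|^2\to0$ implies $a_k\to a$. The square of the dual norm
is then Fr\'echet differentiable.
\item The Borwein--Preiss principle \cite{BP}. Let $h$ be closed, proper and
bounded below on a Banach space with Fr\'echet differentiable squared norm. For
each $\eps>0$ there are a continuous, convex, Fr\'echet differentiable function
$b$ and a minimizer $\zeta$ of $h+b$ with $h(\zeta)<\inf h+\eps$ and
$\|\nabla b(\zeta)\|<\eps$.
\item Schauder's theorem \cite{Deimling}. If $O$ is open in a Banach space, $C$
is continuous on $O$ with relatively compact range, and $I+C$ is one-to-one,
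then $(I+C)(O)$ is open.
\end{itemize}

\begin{lemma}[subgradients of the gap function]\label{key}
Let $(e,-w)\in\partial\Gamma(x,\zeta)$ and $y=\zeta-Ax$. Then the points
\[
 q=(x,\;y+e-A^*w),\qquad q'=(x-w,\;y)
\]
belong to $\Lambda$, and
\[
 V^\top(q)-V^\top(q')=e,\qquad V(q')=\zeta-Aw,\qquad
 \Gamma(x,\zeta)\le\ip{e-A^*w}{w}.
\]
\end{lemma}

\begin{proof}
The function $G(x,y)=g(x)+g^*(y)-\ip yx$ has
\[
 \partial G(x,y)=(\partial g(x)-y)\times(\partial g^*(y)-x),
\]
where $\partial g^*=(\partial g)^{-1}$ by reflexivity. Since $\Gamma$ comes from
$G$ by the linear change of variables $y=\zeta-Ax$, the hypothesis says that
$(e-A^*w,-w)\in\partial G(x,y)$. This means $q,q'\in\Lambda$. The two
equations follow by substitution. From $q'\in\Lambda$ we get
$\Gamma(x,\zeta)=g(x)-g(x-w)-\ip yw$, and the subgradient inequality at $q$
bounds this by $\ip{e-A^*w}w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fred}(a)]
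Put $\bar z=(\bar x,\bar v)$. If $z$ is near $\bar z$ and
$(e,-w)\in\partial\Gamma(z)$ is small, the points $q,q'$ of Lemma \ref{key} are
near $\bar q$. Their first components differ by $w$. The hypothesis on
$T^\top$ therefore gives
\begin{equation}\label{basic}
 \|w\|\le\kappa\|e\|,\qquad \Gamma(z)\le\kappa(1+\kappa\|A\|)\|e\|^2 .
\end{equation}

\emph{Step 1: a gradient inequality.} Let $|\cdot|$ be an equivalent locally
uniformly convex norm on $Z$, and denote its dual norm in the same way. Set
\[
 \Theta_v(x,\zeta)=\Gamma(x,\zeta)+\tfrac12\|\zeta-v\|^2 .
\]
A subgradient of $\Theta_v$ at $z=(x,\zeta)$ has the form $p=(e,j-w)$, with
$(e,-w)\in\partial\Gamma(z)$ and $\|j\|=\|\zeta-v\|$. If $p$, $z-\bar z$ and
$v-\bar v$ are small, so is $w$. Then \eqref{basic} applies and yields
$\|\zeta-v\|\le\|j-w\|+\kappa\|e\|$. Hence there are $c,\delta>0$ with
\begin{equation}\label{PL}
 \Theta_v(z)\le c|p|^2\quad\text{whenever }p\in\partial\Theta_v(z)
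 \text{ and }|p|,\ |z-\bar z|,\ \|v-\bar v\|\le\delta .
\end{equation}

\emph{Step 2: a continuous descent step.} Write $\Theta_v=C_v+\beta$, with
$C_v$ convex. Choose $L>0$ such that $|\beta(d)|\le L|d|^2$ and
$|\nabla\beta(d)|\le2L|d|$ for all $d\in Z$. Let $P_v(z)$ be the minimizer of
the closed, strictly convex and coercive function
\begin{equation}\label{step}
 z'\mapsto C_v(z')+\ip{\nabla\beta(z)}{z'}+2L|z'-z|^2 .
\end{equation}

This point depends continuously on $(v,z)$. Indeed, let $(v_k,z_k)\to(v,z)$.
The corresponding functions \eqref{step} are uniformly coercive, and their
differences from the limit function tend to $0$ uniformly on bounded sets. So
the points $P_{v_k}(z_k)$ form a minimizing sequence for the limit function.
Put $a_k=P_{v_k}(z_k)-z$ and $a=P_v(z)-z$. Evaluation at the midpoint of
$P_{v_k}(z_k)$ and $P_v(z)$ shows that $2|a_k|^2+2|a|^2-|a_k+a|^2\to0$. Thus
$a_k\to a$.

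Let $z^+=P_v(z)$. Comparing the values of \eqref{step} at $z^+$ and $z$, and
writing down the optimality condition at $z^+$, we get
\begin{equation}\label{descent}
 \Theta_v(z^+)\le\Theta_v(z)-L|z^+-z|^2,\qquad
 |p|\le6L|z^+-z|\ \text{ for some }p\in\partial\Theta_v(z^+).
\end{equation}

\emph{Step 3: iteration.} The argument is the standard one for
forward-backward methods; compare \cite{ABS}. Start at
$z_0=(x_0,v_0)\in\gph T$, so that $\Theta_v(z_0)=\frac12\|v-v_0\|^2$, and let
$z_{k+1}=P_v(z_k)$. As long as \eqref{PL} applies, \eqref{descent} gives
$\Theta_v(z_{k+1})\le36cL\,[\Theta_v(z_k)-\Theta_v(z_{k+1})]$. With
$\tau^2=36cL/(1+36cL)$ it follows that
\[
 \Theta_v(z_k)\le\tau^{2k}\Theta_v(z_0),\qquad
 |z_{k+1}-z_k|\le\tau^k\|v-v_0\|/\sqrt{2L}.
\]
If $z_0$ is close enough to $\bar z$ and $v$ to $\bar v$, these bounds show by
induction that \eqref{PL} applies at every step. The iterates then converge,
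and $\Theta_v$ vanishes at the limit by lower semicontinuity. So the limit is
a pair $(x,v)\in\gph T$, and $\|x-x_0\|\le\lambda_0\|v-v_0\|$ for a constant
$\lambda_0$. This is metric regularity with constant $\lambda_0$.

For $z_0=\bar z$, the iterates are continuous in $v$ and converge uniformly.
Their limit $(x(v),v)$ provides $s(v)=(x(v),v-Ax(v))$.

\emph{Step 4: the constant.} Let $\lambda>\kappa$ and
$0<\eps<\lambda-\kappa$. Take $(x_0,v_0)\in\gph T$ near $\bar z$, $v$ near
$\bar v$, and a small $t>0$. Apply Ekeland's principle to
$\Gamma(x,\zeta)+t\|\zeta-v\|$, starting at $(x_0,v_0)$, with the perturbing
norm $(t/\lambda)(\|x\|+\eps\|\zeta\|)$. We obtain $(x,\zeta)$ with
\[
 \|\zeta-v\|+\lambda^{-1}\|x-x_0\|\le\|v-v_0\|,
\]
along with $(e,-w)\in\partial\Gamma(x,\zeta)$ and a subgradient $j$ of the norm
at $\zeta-v$ such that $\|e\|\le t/\lambda$ and $\|w-tj\|\le t\eps/\lambda$.

By \eqref{basic}, $\|w\|\le\kappa t/\lambda$. Hence
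$\|j\|\le(\kappa+\eps)/\lambda<1$, which forces $\zeta=v$. Lemma \ref{key} now
gives $(x-w,v-Aw)\in\gph T$, and Step 3 applied to that point gives
\[
 \dist(x_0,T^{-1}(v))\le\lambda\|v-v_0\|+(1+\lambda_0\|A\|)\,t .
\]
Let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fred}(b) and (c)]
The necessity claims are clear. Suppose $T$ is Lipschitz injective at $\bar q$.
By (a), applied with $A^*$ in place of $A$, the mapping $T^\top$ is metrically
regular.

If $T^\top$ is also one-to-one, it is strongly regular, hence Lipschitz
injective. Then (a) makes $T$ metrically regular, hence strongly regular. By
symmetry, this proves (b).

For (c), let $W$ be any bounded neighborhood of $\bar q$ in $\Lambda$ on which
$V$ is one-to-one. By (a) there are an open neighborhood $O$ of
$V^\top(\bar q)$ and a continuous mapping $s:O\to W$ with
$s(V^\top(\bar q))=\bar q$ and $V^\top(s(\eta))=\eta$. If $x(\eta)$ denotes the
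first component of $s(\eta)$, then
\[
 V(s(\eta))=\eta+(A-A^*)x(\eta).
\]
This mapping is one-to-one, and it is a compact perturbation of the identity.
By Schauder's theorem its range is open. So $V(W)$ is a neighborhood of
$\bar v$. Together with \eqref{inj}, this is strong regularity.
\end{proof}

For Theorem \ref{domain} there is no gradient inequality to work with. We aim
instead at an exact stationary point, and perturb only in the variable $\zeta$,
so that the increment $e$ in Lemma \ref{key} remains zero.

\begin{proof}[Proof of Theorem \ref{domain}]
The statement is unaffected by renorming, so we may assume that the squared
norm of $X^*$ is Fr\'echet differentiable. The hypotheses pass to smaller
closed neighborhoods, so we may take
$N=\{q\in\Lambda\mid\|q-\bar q\|\le\delta\}$. Put $\alpha=1+\|A\|$, and let $B$
be the closed ball of radius $\delta/(2\alpha)$ around $\bar x$. For $x\in B$
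and $\|\zeta-\bar v\|\le\eta$, the point $p=(x,\zeta-Ax)$ satisfies
\begin{equation}\label{near}
 \|p-\bar q\|\le\delta/2+\eta .
\end{equation}

Fix $\eta>0$ with $(\alpha+2)\eta\le\delta/2$, and so small that
\begin{equation}\label{confine}
 x\in B,\quad\|\zeta-\bar v\|\le\eta,\quad\Gamma(x,\zeta)<\eta^2
 \quad\Longrightarrow\quad x\in\operatorname{int}B .
\end{equation}
To see that this is possible, use \eqref{brr} to find $q\in\Lambda$ with
$\|q-p\|\le\eta$. Then $q\in N$ and $\|V(q)-\bar v\|\le(\alpha+1)\eta$. Since
$V|_N$ has a continuous inverse, both $q$ and $p$ are uniformly close to
$\bar q$ when $\eta$ is small.

Let $\|v-\bar v\|\le\eta/4$. We will show that $v\in V(N)$. Define
\[
 \theta(\zeta)=\liminf_{\zeta'\to\zeta}\ \inf_{x\in B}\Gamma(x,\zeta'),\qquad
 j(\zeta)=\tfrac12\|\zeta-v\|^2 .
\]
Here $\theta$ is the lower semicontinuous hull of the infimum; it is
nonnegative, and $\theta(\bar v)=0$. Take $0<\eps<\min\{\eta^2/32,\eta/2\}$ and
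apply the Borwein--Preiss principle to $\theta+j$. It yields a function $b$ and
a minimizer $\zeta$ of $\theta+j+b$ with $\theta(\zeta)+j(\zeta)<\eta^2/16$. In
particular $\|\zeta-v\|<\eta/2$, and the vector $w=\nabla(j+b)(\zeta)$ has
$\|w\|<\eta$.

The infimum of $\Gamma(x,\zeta')+(j+b)(\zeta')$ over $B\times X^*$ equals
$(\theta+j+b)(\zeta)$. By the definition of $\theta$, there is a minimizing
sequence $(x_k,\zeta_k)$ with $\zeta_k\to\zeta$. By Ekeland's principle we can
arrange in addition that $(x_k,\zeta_k)$ minimizes the same function plus
$\eps_k\|\cdot-(x_k,\zeta_k)\|$, where $\eps_k\to0$. We have
$\Gamma(x_k,\zeta_k)\to\theta(\zeta)<\eta^2$, so $x_k\in\operatorname{int}B$
for large $k$ by \eqref{confine}. The derivative of the convex, Fr\'echet
differentiable function $j+b$ is norm continuous. Therefore
\[
 (e_k,-w_k)\in\partial\Gamma(x_k,\zeta_k)\quad\text{for some}\quad
 e_k\to0,\quad w_k\to w .
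\]

Let $q_k,q_k'$ be the corresponding points from Lemma \ref{key}. For large $k$
they are within $(\alpha+1)\eta$ of $(x_k,\zeta_k-Ax_k)$, so they lie in $N$ by
\eqref{near}. Now $V(q_k')=\zeta_k-Aw_k$ converges. Because $V(N)$ is closed
and $V|_N$ is a homeomorphism, $q_k'$ converges to some $q'\in N$ with
$V(q')=\zeta-Aw$. Then $q_k$ converges to $q=q'+(w,-A^*w)\in N$, and
$V^\top(q)=V^\top(q')$. Since $V^\top$ is one-to-one, $w=0$. Consequently
\[
 \zeta=V(q')\in V(N),\qquad
 \|\zeta-v\|=\|\nabla j(\zeta)\|=\|\nabla b(\zeta)\|<\eps .
\]
As $\eps$ can be arbitrarily small and $V(N)$ is closed, $v\in V(N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{global}]
In case (a), the inequalities \eqref{basic} and \eqref{PL} hold without any
smallness restrictions. The iteration in Step 3 therefore converges to a
solution for every $v$, from any starting point in the nonempty set $\gph T$.
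In cases (b) and (c), the set $V(\Lambda)$ is nonempty and closed. It is open
by Theorem \ref{fred}(c) and Theorem \ref{domain}, respectively.
\end{proof}

Linear examples already show the role of the hypotheses.

\begin{example}[limits of the theorems]\rm\mbox{}
\begin{itemize}
\item[(a)] Let $g=0$ and let $A$ be the right shift $S$ on $\ell^2$. Then $T$
is Lipschitz injective and its graph is a Lipschitz manifold, but its range has
no interior. So some condition on $T^\top$ or on $A-A^*$ is needed. Writing
$S=-I+(I+S)$ shows also that $\partial g$ cannot be replaced by a general
maximal monotone mapping, even for symmetric $A$.
\item[(b)] Let $g=0$ and $A=\operatorname{diag}(1/k)$ on $\ell^2$. This
operator is symmetric and one-to-one, but its range has no interior. So
injectivity alone does not suffice, and neither does the pointwise condition
that the strict graphical derivative have trivial kernel.
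\item[(c)] Let $Y$ be any nonreflexive Banach space, $X=Y\times Y^*$, $g=0$,
and $A(y,y^*)=(y^*,y)\in Y^*\times Y^{**}$. Then $A$ is symmetric and bounded
below, but not onto. So reflexivity cannot be dropped.
\end{itemize}
\end{example}

The metric regularity of $T$ does not imply in return that $T^\top$ is
Lipschitz injective, even for symmetric $A$ in $\mathbb R^3$. This follows by
linearizing the example in \cite[Section 5]{MaSun}. We have not settled whether
strong regularity of $T$ alone forces that of $T^\top$ when $A-A^*$ is not
compact.

\section{Consequences for stability in optimization}

All spaces in this section are Hilbert spaces. Continuous prox-regularity of a
function $f$ at $\bar z$ for $\bar p\in\partial f(\bar z)$ is defined as in
\eqref{prox}. The link with Section 2 is that such a function agrees locally,
as far as subgradients can tell, with a convex function minus a quadratic. This
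is known in substance \cite{BT,VarConv}. We include a proof of the form we
need.

\begin{lemma}[convex localization]\label{loc}
Let $f$ be closed and proper, $\bar p\in\partial f(\bar z)$, and $\sigma>0$.
Suppose that
\begin{equation}\label{growth}
 f(z')\ge f(z)+\ip p{z'-z}+\tfrac\sigma2\|z'-z\|^2
\end{equation}
for all $z'$ near $\bar z$ and all $(z,p)\in\gph\partial f$ near
$(\bar z,\bar p)$. Then there is a closed proper convex function $\psi$, with
$\psi\le f$ near $\bar z$, such that $\gph\partial\psi$ and $\gph\partial f$
coincide near $(\bar z,\bar p)$, and $\psi(z)=f(z)$ at those graph points.
\end{lemma}

\begin{proof}
Let $B$ be a small closed ball around $\bar z$, and let $\psi$ be the closed
convex hull of the function that equals $f$ on $B$ and $\infty$ elsewhere. The
right side of \eqref{growth} is convex in $z'$, so it minorizes $\psi$. Hence,
for $(z,p)\in\gph\partial f$ near $(\bar z,\bar p)$, we have $\psi(z)=f(z)$ and
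$(\partial\psi)^{-1}(p)=\{z\}$. It remains to show that each $p$ near $\bar p$
belongs to $\partial f(z)$ for some $z$ near $\bar z$.

The function $f$ is bounded below on $B$. By Stegall's principle \cite{Phelps},
there are $p_k\to p$ such that $f-\ip{p_k}\cdot$ attains its minimum over $B$
at some $z_k$. From \eqref{growth} at $(\bar z,\bar p)$ we get
$\|z_k-\bar z\|\le2\|p_k-\bar p\|/\sigma$. So $z_k$ is interior to $B$ and
$p_k\in\partial f(z_k)$. By \eqref{growth} again,
$\sigma\|z_k-z_l\|\le\|p_k-p_l\|$. The limit $z$ of the $z_k$ is interior to
$B$ and minimizes $f-\ip p\cdot$ there, so $p\in\partial f(z)$.
\end{proof}

If $f$ is continuously prox-regular with constant $r$, the lemma applies to
$f+\frac{r+1}2\|\cdot\|^2$. Thus, near $(\bar z,\bar p)$,
\begin{equation}\label{rep}
 \gph\partial f=\gph(\partial\psi-r'I)\quad
 \text{with $\psi$ convex and }r'=r+1 .
\end{equation}

\begin{theorem}[invariance of domain for subgradient mappings]\label{sub}
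Let $f$ be a closed proper function on a Hilbert space, continuously
prox-regular at $\bar z$ for $\bar p$.
\begin{itemize}
\item[\rm(a)] If $(z,p)\mapsto p$ maps some relatively closed neighborhood of
$(\bar z,\bar p)$ in $\gph\partial f$ homeomorphically onto a closed set, then
that set is a neighborhood of $\bar p$.
\item[\rm(b)] If $\|z-z'\|\le\kappa\|p-p'\|$ for all points of $\gph\partial f$
near $(\bar z,\bar p)$, then $(\partial f)^{-1}$ has a single-valued Lipschitz
continuous localization at $\bar p$ for $\bar z$.
\end{itemize}
In particular, a locally Lipschitz continuous gradient mapping that satisfies
\eqref{expand} is onto.
\end{theorem}

\begin{proof}
In view of \eqref{rep}, apply Theorems \ref{domain} and \ref{fred}(c) with
$A=-r'I$. A function with locally Lipschitz continuous gradient is continuously
prox-regular everywhere. Under \eqref{expand}, the range of its gradient is
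closed, and it is open by (b).
\end{proof}

The last assertion answers the question with which we began. It also bears on
Nirenberg's problem \cite{Nirenberg} of whether a continuous expanding mapping
of Hilbert space is onto when its range has an interior point. Chang and Li
\cite{ChangLi} proved this for differentiable mappings. For locally Lipschitz
continuous gradient mappings, neither differentiability nor the interior point
has to be assumed. Gradient mappings without a local one-sided Lipschitz bound
are not covered by our argument.

\begin{proof}[Proof of Theorem \ref{pd}]
\emph{The localization.} Necessity of \eqref{est} is clear. For sufficiency,
take $\psi$ and $r'$ from \eqref{rep} for $f=\phi$. On $X\times U\times U$
define
\[
 g(x,u,y)=\psi(x,u),\qquad A(x,u,y)=(-r'x,\;-r'u-y,\;-u).
\]
The operator $A$ is self-adjoint. Near the point $((\bar x,0,\bar y),0)$ in the
graph of $T=A+\partial g$,
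\[
 (v,b,c)\in T(x,u,y)\iff u=-c\ \text{ and }\ (x,y+b)\in\bar M(v,u).
\]
So \eqref{est} makes $T$ Lipschitz injective, and by Theorem \ref{fred}(c) it
is strongly regular. Setting $b=0$ gives the localization of $\bar M$.

\emph{A reformulation.} Strong variational sufficiency is equivalent to the
existence of $\sigma,\rho>0$ with
\begin{equation}\label{svs}
 \phi(x',u')\ge\phi(x,u)+\ip v{x'-x}+\ip y{u'-u}
 +\tfrac\sigma2\|x'-x\|^2-\tfrac\rho2\|u'-u\|^2
\end{equation}
for the same kind of points as in \eqref{prox}. One direction is the
subgradient inequality for the strongly convex minorant. For the other, apply
Lemma \ref{loc} to
$\phi(x,u)+\frac{\rho+\sigma}2\|u\|^2-\frac\sigma4(\|x\|^2+\|u\|^2)$, and then
add the last quadratic back.

\emph{{\rm(a)} and {\rm(c)} each imply {\rm(b)}.} For (a) this is immediate.
Under (c), the inequality \eqref{svs} shows that $\bar x$ is a local minimizer.
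Adding two copies of it gives
\[
 \sigma\|x-x'\|^2\le\ip{v-v'}{x-x'}+\ip{y-y'}{u-u'}+\rho\|u-u'\|^2 .
\]
With $D=\|v-v'\|+\|u-u'\|$, the estimate \eqref{mult} bounds the right side by
$(1+\kappa)D\|x-x'\|+(\kappa+\rho)D^2$. So $\|x-x'\|$ is at most a constant
times $D$, and \eqref{est} follows from \eqref{mult}.

\emph{{\rm(b)} implies {\rm(a)} and {\rm(c)}.} Normalize so that $\bar x=0$ and
$\phi(0,0)=0$. Let $(x(v,u),y(v,u))$ be the localization of $\bar M$, considered
for $\|v\|,\|u\|\le\eps$. Take $\eps$ so small that \eqref{prox} applies to all
the points involved and $\phi(x(v,0),0)\ge0$. Put
\[
 m(v,u)=\phi(x(v,u),u)-\ip v{x(v,u)} .
\]
Using \eqref{prox} in both directions, together with \eqref{est}, we find a
constant $C$ such that
\begin{multline}\label{taylor}
 \big|m(v',u')-m(v,u)+\ip{v'-v}{x(v,u)}-\ip{y(v,u)}{u'-u}\big|\\
 \le C\big(\|v'-v\|^2+\|u'-u\|^2\big).
\end{multline}
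Thus $m$ is continuously differentiable and Lipschitz continuous, with
$\nabla_vm=-x(v,u)$.

For $\gamma(t)=m(tv,0)$ we have $\gamma(0)=\gamma'(0)=0$ and
\[
 \gamma(t)-t\gamma'(t)=\phi(x(tv,0),0)\ge0 .
\]
So $\gamma(t)/t$ is nonincreasing on $(0,1]$ and tends to $0$ as $t\to0$. Hence
$m(v,0)\le0$.

Let $\lambda=1/(2r)$ and $k_u(v)=\frac\lambda2\|v\|^2-m(v,u)$, so that
$\nabla k_u(v)=\lambda v+x(v,u)$. For $x=x(v,u)$ and $x'=x(v',u)$, the
inequality \eqref{prox} gives $\ip{v-v'}{x-x'}\ge-r\|x-x'\|^2$. On expanding
the square, this yields
\begin{equation}\label{kexp}
 \|\nabla k_u(v)-\nabla k_u(v')\|\ge\lambda\|v-v'\| .
\end{equation}
We know that $k_0(v)\ge\frac\lambda2\|v\|^2$ and $k_0(0)=0$. Therefore, when
$u$ and $p$ are small, every minimizing sequence for $k_u-\ip p\cdot$ over the
$\eps$-ball eventually lies in the $\eps/2$-ball. By Ekeland's principle there
is such a sequence along which $\nabla k_u\to p$. It converges by \eqref{kexp}.
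Its limit $\hat v$ is a minimizer over the $\eps$-ball, and
$\nabla k_u(\hat v)=p$.

Now let $x'$, $v$ and $u$ be small, and take $p=x'+\lambda v$. Write
$\hat x=x(\hat v,u)$ and $d=\hat v-v$. The equation $\nabla k_u(\hat v)=p$ says
that $x'-\hat x=\lambda d$. The minimality of $\hat v$, tested against $v$,
says that
\[
 m(\hat v,u)+\ip d{\hat x}\ge m(v,u)-\tfrac\lambda2\|d\|^2 .
\]
Combining this with \eqref{prox} at $(\hat x,u)$, we get
\[
 \phi(x',u)-\ip v{x'}\ \ge\ m(\hat v,u)+\ip d{x'}-\tfrac\lambda4\|d\|^2
 \ \ge\ m(v,u)+\tfrac\lambda4\|d\|^2 .
\]
Since $\|x'-x(v,u)\|\le(\lambda+\kappa)\|d\|$, it follows for
$\sigma=\lambda/[4(\lambda+\kappa)^2]$ that
\begin{equation}\label{qg}
 \phi(x',u)-\ip v{x'}\ge m(v,u)+\sigma\|x'-x(v,u)\|^2 .
\end{equation}
This proves (a).

Finally, write \eqref{qg} with $u'$ in place of $u$. Bound $m(v,u')$ from below
by \eqref{taylor}, and use
\[
 \|x'-x(v,u')\|^2\ge\tfrac12\|x'-x(v,u)\|^2-\kappa^2\|u'-u\|^2 .
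\]
The result is \eqref{svs}, with $\rho=2C+2\sigma\kappa^2$, at the graph point
$(x(v,u),u,v,y(v,u))$. All graph points near $(\bar x,0,0,\bar y)$ have this
form. Since \eqref{est} implies \eqref{mult}, we have (c).
\end{proof}

We return to the question about derivatives in \cite{BR}. For a mapping $S$ on
$\mathbb R^n$ and $\bar q\in\gph S$, the graph of the strict graphical
derivative $D_*S(\bar q)$ consists of the limits of $(q_k-q_k')/t_k$, where
$t_k\searrow0$ and $q_k,q_k'\to\bar q$ in $\gph S$. The coderivative has
$z\in D^*S(\bar q)(w)$ when $(z,-w)$ is a limiting normal to $\gph S$ at
$\bar q$. For convex subdifferentials, the two graphs are known to have common
inner and outer estimates \cite[Theorem 2.8]{GO}. In fact, one contains the
other.

\begin{theorem}[coderivatives within strict graphical derivatives]
Let $f$ be a closed proper function on $\mathbb R^n$, continuously prox-regular
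at $\bar x$ for $\bar y$. Then
\[
 D^*[\partial f](\bar x\,|\,\bar y)(w)\subset
 D_*[\partial f](\bar x\,|\,\bar y)(w)\quad\text{for every }w .
\]
\end{theorem}

\begin{proof}
Adding a multiple of $I$ to a mapping adds the same multiple to both
derivatives. By \eqref{rep} we may therefore assume that $f=g$ is convex. The
graph of $D_*[\partial g]$ is outer semicontinuous in the base point, so it
suffices to treat a regular normal $\nu=(z,-w)$ to $\Lambda$ at a point
$\bar q$. Take $A=0$ in the definition of $\Gamma$.

Given $\eps\in(0,1)$, choose $\delta>0$ with
$\ip\nu{q-\bar q}\le\eps\|q-\bar q\|$ for all $q\in\Lambda$ within $2\delta$ of
$\bar q$. For $\|p-\bar q\|\le\delta$, comparison with a nearest point of
$\Lambda$ gives
\[
 \ip\nu{p-\bar q}\le\eps\|p-\bar q\|+c\dist(p,\Lambda),\qquad c=1+\|\nu\| .
\]
By \eqref{brr}, the function
\[
 h_t(p)=\Gamma(p)-t\ip\nu{p-\bar q}+t\eps\|p-\bar q\|
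\]
is then at least $-c^2t^2/4$ on that ball, while $h_t(\bar q)=0$. Apply
Ekeland's principle with slope $t\eps$. For small $t>0$ it yields a point $p$,
within $c^2t/(4\eps)$ of $\bar q$, at which $\Gamma$ has a subgradient within
$2t\eps$ of $t\nu$. Lemma \ref{key} converts this into points $q,q'\in\Lambda$
with $(q-q')/t$ within $2\eps$ of $(w,z)$, and these points tend to $\bar q$ as
$t\to0$. Since $\eps$ is arbitrary, $z\in D_*[\partial g](\bar q)(w)$.
\end{proof}

The inclusion can be strict, as the one-dimensional cases after
\cite[Example 4.7]{BR} show. It is akin to the involutivity theorem of
Kashiwara and Schapira \cite[Section 6.5]{KS}, which also ties normal
directions to limits of chords through the symplectic rotation.

\section{Specializing to composite problems}

Let $X$ and $U$ be reflexive Banach spaces, and let
\[
 \phi(x,u)=f_0(x)+g(F(x)+u),
\]
where $f_0:X\to\mathbb R$ and $F:X\to U$ are $\mathcal C^2$, and $g$ is now a
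closed proper convex function on $U$. In terms of the Lagrangian
$L(x,y)=f_0(x)+\ip y{F(x)}$, the primal-dual mapping is given by the
Karush--Kuhn--Tucker conditions:
\begin{equation}\label{kkt}
 (x,y)\in\bar M(v,u)\iff\nabla_xL(x,y)=v\ \text{ and }\ y\in\partial g(F(x)+u).
\end{equation}
Fix $(\bar x,\bar y)\in\bar M(0,0)$, and put $Q=\nabla^2_{xx}L(\bar x,\bar y)$
and $B=\nabla F(\bar x)$.

\begin{theorem}[criteria in terms of the data]
The mapping $\bar M$ has a single-valued Lipschitz continuous localization at
$(0,0)$ for $(\bar x,\bar y)$ if and only if there is $\kappa$ such that
\begin{equation}\label{data}
 \|\xi\|+\|y-y'\|\le
 \kappa\big(\|Q\xi+B^*(y-y')\|+\|B\xi-(a-a')\|\big)
\end{equation}
for all small $\xi\in X$ and all $(a,y),(a',y')\in\gph\partial g$ near
$(F(\bar x),\bar y)$.

When $X$ and $U$ are Hilbert spaces, $(\bar x,\bar y)$ is fully stable if and
only if $\bar x$ is a local minimizer in $\mathcal P(0,0)$ and \eqref{data}
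holds. This is in turn equivalent to strong variational sufficiency together
with an estimate
\begin{equation}\label{ligc}
 \|y-y'\|\le\kappa\big(\|a-a'\|+\|B^*(y-y')\|\big)
\end{equation}
for all $(a,y),(a',y')\in\gph\partial g$ near $(F(\bar x),\bar y)$.
\end{theorem}

\begin{proof}
On $X\times U^*$ let $\tilde g(x,y)=g^*(y)$. The conditions \eqref{kkt} can be
written as
\[
 (-v,u)\in-\nabla L(x,y)+\partial\tilde g(x,y).
\]
Strong regularity is unaffected by replacing a $\mathcal C^1$ summand by its
linearization \cite[Section 5F]{DR}. The localization therefore exists exactly
when $A+\partial\tilde g$ is strongly regular, where
$A(\xi,\eta)=-(Q\xi+B^*\eta,\,B\xi)$. This operator is symmetric, and
\eqref{data} is the Lipschitz injectivity of $A+\partial\tilde g$. Apply
Theorem \ref{fred}(c).

In the Hilbert case, \eqref{kkt} describes $\partial\phi$, because
$(x,u)\mapsto(x,F(x)+u)$ is a diffeomorphism. The convexity of $g$ gives
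\[
 \phi(x',u')\ge\phi(x,u)+L(x',y)-L(x,y)+\ip y{u'-u}
\]
whenever \eqref{kkt} holds, and \eqref{prox} follows. By Theorem \ref{pd}, it
remains only to compare \eqref{mult} with \eqref{ligc}.

Taking $x=x'=\bar x$ in \eqref{mult} gives \eqref{ligc}. Conversely, for two
graph points put $a=F(x)+u$ and $a'=F(x')+u'$. Locally, for some constant $C$,
\begin{align*}
 \|a-a'\|&\le\|u-u'\|+C\|x-x'\|,\\
 \|B^*(y-y')\|&\le\|v-v'\|+C\|x-x'\|+\|\nabla F(x')-B\|\,\|y-y'\| .
\end{align*}
Insert these into \eqref{ligc}. For $x'$ near $\bar x$ the last term can be
absorbed on the left, which gives \eqref{mult}.
\end{proof}

In finite dimensions, \eqref{data} and \eqref{ligc} reduce by a compactness
argument to conditions (4.14) and (4.16) of \cite{BR}. For nonlinear
programming, the latter is the linear independence of the active constraint
gradients. For an equality constraint in function space, where $g$ is the
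indicator of $\{0\}$, the estimate \eqref{ligc} says that $B$ is onto. For an
arbitrary convex $g$ on a Hilbert space, it is exactly what must accompany
strong variational sufficiency in order to have primal-dual full stability.

\end{document}
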